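# On the Convergence of Linearization Algorithms under f-Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti and Perakis proved that the projection algorithm, whose scaling matrix is constant, solves f-monotone (cocoercive) variational inequalities. They asked about linearization algorithms, whose matrix $A(x)$ varies with the iterate. We determine all smooth, symmetric, positive definite matrix fields $A$ on an open convex set to which their result extends. For small steps, all accumulation points of the iterates are solutions, for every compact convex feasible set and every f-monotone problem, if and only if $A$ is a positive scalar function times a Hessian field or a Killing field. The same criterion holds for the averages of the iterates.

In the Hessian case the iterates converge, over an explicit range of steps that reduces to the classical one for a constant matrix. In the Killing case, which gives further fields in dimension three and higher, the step length is $O(k^{-1/2})$. Every other field fails on a strongly monotone affine problem over a square. The classification extends to general iterative schemes with a smooth auxiliary term that does not depend on the problem.

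## 1 Introduction

We study the variational inequality problem

$$VI(f,K):\quad \text{find } x^*\in K \text{ with } f(x^*)^t(x-x^*)\ge 0\quad \forall x\in K, \tag{1}$$

where $K\subset R^n$ is nonempty, compact and convex. Following Magnanti and Perakis [10], we call $f:K\to R^n$ *f-monotone* with constant $a>0$ if

$$[f(x)-f(y)]^t(x-y)\ge a\|f(x)-f(y)\|^2\quad\forall x,y\in K. \tag{2}$$

This property is now usually called cocoercivity. Such a function is monotone and Lipschitz continuous, so the solution set of (1) is nonempty, closed and convex. Every strongly monotone Lipschitz function satisfies (2).

The projection algorithm replaces $f$ at the iterate $x_k$ by $\rho f(x_k)+G(x-x_k)$, with a fixed symmetric positive definite matrix $G$. Theorems 3 and 4 of [10] show that if $0<\rho<2a\lambda_{\min}(G)$, then the averages of the iterates converge to a solution and every accumulation point of the iterates is a solution. The iterates themselves also converge (Gabay [7], Tseng [14]). The linearization algorithms of Pang and Chan [12] use a matrix $A(x_k)$ in place of $G$, and the scheme of Dafermos [6] allows a nonlinear term. For linearization algorithms, [10] obtains only local convergence. It ends by asking whether f-monotonicity yields convergence of the averages for these more general methods.

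Later work has allowed the metric to vary in three ways.

- Combettes and Vũ [5] treat f-monotone problems with matrices satisfying $A_{k+1}\preceq(1+\eta_k)A_k$ and $\sum\eta_k<\infty$; see also [2], [8]. When $A_k=A(x_k)$, this is an assumption on the unknown trajectory.
- Zhu and Marcotte [15] and Bùi and Combettes [4] analyze schemes that replace $G(x-x_k)$ by $\nabla h(x)-\nabla h(x_k)$ for a convex function $h$. The subproblems are then no longer quadratic programs.
- State-dependent metrics have been studied in continuous time [1], [3], [11]. The closest work is that of Alvarez, Bolte and Brahic [3], who show that $x\mapsto A(x)(x-y)$ is a gradient for every $y$ exactly when $A$ is a Hessian. Mertikopoulos and Sandholm [11] use the resulting Bregman functions to prove global convergence of Hessian dynamics in strictly monotone games.

The characterization in [3] says when one particular Lyapunov function exists. It does not say which metrics give a convergent algorithm.

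Our goal is to settle that question. Let $A$ be a smooth, symmetric, positive definite matrix field on an open convex set $U$. We prove that the conclusion of [10, Theorem 4] holds for small $\rho$, for all compact convex $K\subset U$ and all f-monotone $f$, if and only if $A=\lambda B$, where $\lambda$ is a positive scalar function and $B$ is of one of two kinds:

1. $B=\nabla^2h$ for some function $h$;
2. $(x-y)^t[B(x)-B(y)](x-y)=0$ for all $x,y\in U$.

Fields of the second kind are the Killing tensors of flat space [13]. In the first case the whole sequence converges. In the second we prove that its accumulation points are solutions, which gives convergence when the solution is unique. To our knowledge, the classification and the role of Killing fields are new, as is the global discrete-time result for Hessian fields with constraints.

Section 2 describes the algorithm and the two families. Section 3 proves convergence for each family, with explicit bounds on $\rho$. Section 4 proves that there are no other families and states the main result, Theorem 3. Section 5 extends it to general iterative schemes. Section 6 treats transportation networks and two classical algorithms in which $A$ is built from $\nabla f$. Section 7 lists open questions.

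Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, "smooth" means $C^\infty$, and $B[u,v]=u^tBv$. A *field* is a map from an open convex set to the symmetric $n\times n$ matrices. We write $\partial_u$ for the derivative in the direction $u$.

## 2 On the linearization algorithm and two families of fields

Fix a positive definite field $A$ on $U\supset K$ and a scalar $\rho>0$.

**The Linearization Algorithm**

**STEP 0:** Choose $x_0\in K$.

**STEP $k+1$:** Let $x_{k+1}$ be the unique point of $K$ satisfying

$$[\rho f(x_k)+A(x_k)(x_{k+1}-x_k)]^t(x-x_{k+1})\ge0\quad\forall x\in K. \tag{3}$$

We write $d_k=x_{k+1}-x_k$, and $S_k=(x_0+\dots+x_{k-1})/k$ for the averages.

**Definition 1.** A field $B$ on $U$ is a *Hessian field* if $B=\nabla^2h$ for some $h\in C^2(U)$. It is a *Killing field* if

$$B(x)[x-y,x-y]=B(y)[x-y,x-y]\quad\forall x,y\in U. \tag{4}$$

The following facts are classical.

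**LEMMA 1:** Let $B$ be a smooth field.

1. $B$ is a Killing field if and only if $(\partial_uB)[u,u]=0$ at every point and for every $u$.
2. In that case its entries are polynomials of degree at most two, and their extension satisfies (4) on $R^n$.
3. If $B$ is positive definite and both $B$ and $\gamma B$ are Killing fields, for a scalar function $\gamma$, then $\gamma$ is constant.

**Proof:** Both conditions in part 1 say that $B(x+tu)[u,u]$ does not depend on $t$. For part 2, differentiate (4) twice in $y$ and then fix $y$. The left side becomes $2B(x)$, and the right side is a polynomial of degree at most two in $x$. For part 3, apply (4) to both fields to get $\gamma(x)=\gamma(y)$. Q.E.D.

**Examples:**

1. Constant matrices belong to both families. Every field $\mathrm{diag}(b_1(x_1),\dots,b_n(x_n))$ with continuous entries is a Hessian field.

2. If $G$ is constant and the matrices $Q_i$ are skew-symmetric, then $G+\sum_i(Q_ix+b_i)(Q_ix+b_i)^t$ is a Killing field, because $(Q_ix+b_i)^t(x-y)=(Q_iy+b_i)^t(x-y)$.

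3. In $R^3$, let $B=I+\alpha\alpha^t$ with $\alpha(x)=(-x_2,x_1,1)^t$. This Killing field is not a scalar multiple of a Hessian field. Indeed, $B_{13}=-x_2$ and $B_{23}=x_1$ vanish at the origin. If $B/\lambda$ were a Hessian field, we would therefore have $\partial_2B_{13}=\partial_1B_{23}$ there, which is false.

## 3 On the convergence of the linearization algorithm under f-monotonicity

In this section $f$ satisfies (2), $K$ has diameter $D>0$, and $A=\lambda B$. We assume that on $K$

$$0<\lambda_0\le\lambda(x)\le\lambda_1,\qquad B(x)\succeq\mu I\ \ (\mu>0),\qquad \|B(x)-B(y)\|\le M\|x-y\|.$$

Set

$$\theta=MD/\mu,\qquad \bar\rho=\rho/\lambda_0,\qquad \rho_k=\rho/\lambda(x_k)\in[\rho/\lambda_1,\bar\rho],\qquad B_k=B(x_k).$$

Then (3) becomes

$$[\rho_kf(x_k)+B_kd_k]^t(x-x_{k+1})\ge0\quad\forall x\in K. \tag{5}$$

Choosing $x=x_k$ gives

$$B_k[d_k,d_k]\le-\rho_kf(x_k)^td_k. \tag{6}$$

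If $d_k\to0$, then dividing (5) by $\rho_k$ and passing to the limit shows that every accumulation point of $\{x_k\}$ solves (1).

### 3.1 Convergence for Hessian fields

Let $B=\nabla^2h$, let $x^*$ be any solution, and define

$$\Phi(x)=h(x^*)-h(x)-\nabla h(x)^t(x^*-x),\qquad \ell(x)=f(x^*)^t(x-x^*).$$

On $K$ we have $\Phi(x)\ge\frac\mu2\|x-x^*\|^2$ and $\ell(x)\ge0$. The Bregman function $\Phi$ is the Lyapunov function of [3], [11]. A discrete step introduces an error that $\Phi$ cannot absorb when $\theta$ is large. We absorb it by adding a multiple of $\ell$.

**LEMMA 2:** Suppose $(1+\theta)\bar\rho=2a\mu q^2$ with $0<q<1$. Let $L=\Phi+\theta\bar\rho\,\ell$ and $w_k=f(x_k)-f(x^*)$. Then

$$L(x_{k+1})\le L(x_k)-(1-q)\Big(a\rho_k\|w_k\|^2+\frac\mu2\|d_k\|^2\Big).$$

**Proof:** Write $d=d_k$ and $w=w_k$. Since $\nabla\Phi(x)=B(x)(x-x^*)$,

$$\Phi(x_{k+1})-\Phi(x_k)=\int_0^1B(x_k+td)[d,\,x_k+td-x^*]\,dt.$$

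Replacing $B(x_k+td)$ by $B_k$ changes the integral by at most $\frac12MD\|d\|^2\le\frac\theta2B_k[d,d]$. Hence

$$\Phi(x_{k+1})-\Phi(x_k)\le B_k[d,\,x_{k+1}-x^*]-\frac{1-\theta}2B_k[d,d]. \tag{7}$$

By (5) with $x=x^*$, followed by (2) and $\ell\ge0$,

$$B_k[d,\,x_{k+1}-x^*]\le-\rho_k\big[w^t(x_k-x^*)+w^td+\ell(x_{k+1})\big]\le-a\rho_k\|w\|^2-\rho_kw^td. \tag{8}$$

By (6),

$$\rho_k[\ell(x_{k+1})-\ell(x_k)]\le-B_k[d,d]-\rho_kw^td. \tag{9}$$

Let $s=\theta\bar\rho/\rho_k\ge\theta$, and add (7), (8) and $s$ times (9). Since $\frac{1-\theta}2+s\ge\frac{1+s}2$, we obtain

$$L(x_{k+1})-L(x_k)\le-a\rho_k\|w\|^2+(1+s)\Big(\rho_k\|w\|\|d\|-\frac\mu2\|d\|^2\Big).$$

Finally, use

$$\rho_k\|w\|\|d\|\le\frac{q\mu}2\|d\|^2+\frac{\rho_k^2}{2q\mu}\|w\|^2$$

together with $(1+s)\rho_k\le(1+\theta)\bar\rho=2a\mu q^2$. Q.E.D.

**THEOREM 1:** Under the assumptions of this section, suppose $B$ is a Hessian field and

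$$\bar\rho<\frac{2a\mu}{1+\theta}.$$

Then for every $x_0\in K$, the iterates and their averages converge to a solution of (1), and $\sum_k\|x_{k+1}-x_k\|^2<\infty$.

**Proof:** Since $L\ge0$, Lemma 2 gives $\sum\|d_k\|^2<\infty$. So an accumulation point $\bar x$ of the iterates is a solution. Apply Lemma 2 again with $x^*=\bar x$. The sequence $L(x_k)$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Therefore $x_k\to\bar x$ and $S_k\to\bar x$. Q.E.D.

**Remark:** For $A\equiv G$ we have $\theta=0$, and the condition is $\rho<2a\lambda_{\min}(G)$, exactly as in [10, Theorem 4]. The proof then does not use $D$. It applies to any closed convex $K$ for which a solution exists, because $L$ bounds the iterates.

### 3.2 Convergence for Killing fields

Here we measure progress by the scaled step length, in the spirit of Krasovskii's method in stability theory. Define

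$$v_k=d_k/\rho_k,\qquad E_k=B_k[v_k,v_k],\qquad z_k=f(x_{k+1})-f(x_k).$$

**LEMMA 3:** If $B$ is a Killing field and $\bar\rho\le a\mu/2$, then, with $b=2M^2/\mu^3$,

$$E_{k+1}\le E_k-\frac a{\rho_k}\|z_k\|^2+b\rho_k^2E_k^2. \tag{10}$$

**Proof:** Write $v=v_k$, $z=z_k$, $\delta=v_{k+1}-v_k$ and $\Gamma=B_k-B_{k+1}$. Inequality (5) with $x=x_{k+2}$ gives $[f(x_k)+B_kv]^tv_{k+1}\ge0$. Inequality (6) at the next step gives $E_{k+1}\le-f(x_{k+1})^tv_{k+1}$. Together they yield

$$E_{k+1}\le B_k[v,v_{k+1}]-z^tv_{k+1}.$$

Expanding the bilinear forms, we find

$$2B_k[v,v_{k+1}]=E_k+E_{k+1}-B_{k+1}[\delta,\delta]+\Gamma[v,v]+2\Gamma[v,\delta].$$

By (2), $z^tv\ge a\|z\|^2/\rho_k$. Consequently

$$E_{k+1}\le E_k-\frac{2a}{\rho_k}\|z\|^2-\mu\|\delta\|^2+2\|z\|\|\delta\|+\Gamma[v,v]+2\Gamma[v,\delta]. \tag{11}$$

So far we have not used (4). That identity gives $\Gamma[v,v]=0$. Also $\|\Gamma\|\le M\rho_k\|v\|$, so the terms of (11) containing $\delta$ add up to at most

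$$\frac{(\|z\|+M\rho_k\|v\|^2)^2}{\mu}\le\frac2\mu\|z\|^2+\frac{2M^2\rho_k^2}\mu\|v\|^4.$$

Now use $2/\mu\le a/\rho_k$ and $\|v\|^2\le E_k/\mu$. Q.E.D.

**LEMMA 4:** If (10) holds for all $k$ with a constant $b$ satisfying $b\bar\rho\le a/(2D^2)$, then $E_k=O(1/k)$.

**Proof:** If some $E_k$ vanishes, the iterates are constant from then on. So assume that all $E_k>0$. Let $x^*$ be a solution and put $P_k=f(x_k)^t(x_k-x^*)$. By monotonicity, $0\le P_k\le D\max_K\|f\|$. By (6),

$$P_{k+1}-P_k=f(x_k)^td_k+z_k^t(x_{k+1}-x^*)\le-\rho_kE_k+D\|z_k\|.$$

Let $\beta=2a/D^2$. The arithmetic-geometric mean inequality gives

$$\beta D\|z_k\|\le\frac{a\|z_k\|^2}{\rho_kE_k}+\frac\beta2\rho_kE_k.$$

From (10) and $b\rho_k\le\beta/4$,

$$\log\frac{E_{k+1}}{E_k}\le-\frac{a\|z_k\|^2}{\rho_kE_k}+\frac\beta4\rho_kE_k.$$

These three inequalities show that $\Lambda_k=E_ke^{\beta P_k}$ satisfies $\Lambda_{k+1}\le\Lambda_k\exp(-\beta\rho_kE_k/4)$. Therefore

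$$\frac1{\Lambda_{k+1}}\ge\frac1{\Lambda_k}+\frac{\beta\rho_k}4e^{-\beta P_k}.$$

The last term is bounded below by a positive constant, and $E_k\le\Lambda_k$. Q.E.D.

**THEOREM 2:** Under the assumptions of this section, suppose $B$ is a Killing field and

$$\bar\rho\le\frac{a\mu}{2+4\theta^2}.$$

Then for every $x_0\in K$ we have $\|x_{k+1}-x_k\|=O(k^{-1/2})$, and every accumulation point of the iterates solves (1).

**Proof:** The bound on $\bar\rho$ gives both $\bar\rho\le a\mu/2$ and $2M^2\bar\rho/\mu^3\le a/(2D^2)$. Apply Lemmas 3 and 4. Q.E.D.

## 4 On the necessity of the two families

Let $A$ be a smooth positive definite field on $U\subseteq R^n$, with $n\ge2$. At each point, define the trilinear forms

$$T(u,v,w)=(\partial_uA)[v,w],\qquad C(u,v,w)=T(u,v,w)-T(v,u,w).$$

By the Poincaré lemma, applied twice, $A$ is a Hessian field if and only if $C\equiv0$. For a linear form $\tau$, put

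$$(\tau\wedge A)(u,v,w)=\tau(u)A[v,w]-\tau(v)A[u,w].$$

With $e_1,\dots,e_n$ a basis that is orthonormal for $A(x)$, define

$$\tau_A(v)=-\frac1{n-1}\sum_iC(e_i,v,e_i),\qquad W_A=C-\tau_A\wedge A.$$

These objects do not depend on the basis. They are rational functions of the entries of $A$ and their first derivatives. We need three elementary properties.

- If $C=\tau\wedge A$ for some $\tau$, then $\tau=\tau_A$. This follows by taking the trace above.
- If $n=2$, then $W_A=0$. Indeed, $C$ has only two independent components and the map $\tau\mapsto\tau\wedge A$ is injective.
- For a positive function $\lambda$, the product rule gives

$$\tau_{\lambda A}=\tau_A+d\log\lambda,\qquad W_{\lambda A}=\lambda W_A. \tag{12}$$

For a two-dimensional affine plane $\Pi$, let $A_\Pi$ be the restriction of $A$ to points of $\Pi\cap U$ and directions along $\Pi$. Write $\tau_\Pi=\tau_{A_\Pi}$. The condition that governs convergence is

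$$d\tau_\Pi=0\quad\text{on }\Pi\cap U,\text{ for every plane }\Pi. \tag{13}$$

### 4.1 An obstruction in the plane

In this subsection $n=2$, $0\in U$, $\tau=\tau_A$, and

$$\kappa=(\partial_1\tau_2-\partial_2\tau_1)(0)\ne0.$$

Let $s$ be the sign of $\kappa$, let $Jx=(-x_2,x_1)^t$, and put $X(x)=sA(x)^{-1}Jx$. The next lemma shows that $X$ spirals outward. It amounts to computing the first focal value of Poincaré and Lyapunov.

**LEMMA 5:** There is a smooth function $\Phi$, defined near $0$ with $\Phi(0)=0$, such that $\Phi(x)>0$ and $\nabla\Phi(x)^tX(x)>0$ for all small $x\ne0$.

**Proof:** Choose a quadratic polynomial $\phi$ with $\phi(0)=0$ and

$$\hat\tau:=\tau-d\phi=\frac\kappa2(x_1dx_2-x_2dx_1)+O(\|x\|^2).$$

Let $\omega(x)=e^{-\phi(x)}A(x)x$. By (12) and the symmetry of $A$,

$$\operatorname{curl}\omega:=\partial_1\omega_2-\partial_2\omega_1=\hat\tau_1\omega_2-\hat\tau_2\omega_1=-\frac\kappa2A(0)[x,x]+O(\|x\|^3).$$

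Define $\Phi(x)=\int_0^1\omega(tx)^tx\,dt$, which is positive for $x\neq0$. Differentiating under the integral gives $\omega(x)-\nabla\Phi(x)=m(x)Jx$, where

$$m(x)=\int_0^1t\,(\operatorname{curl}\omega)(tx)\,dt=-\frac\kappa8A(0)[x,x]+O(\|x\|^3).$$

Since $\omega^tX=se^{-\phi}x^tJx=0$, we conclude that

$$\nabla\Phi^tX=\Big(\frac{|\kappa|}8A(0)[x,x]+O(\|x\|^3)\Big)A(x)^{-1}[Jx,Jx].$$

This is positive for small $x\ne0$. Q.E.D.

**LEMMA 6:** Let $K\subset U$ be compact and convex, with $0$ in its interior. There are an open neighborhood $Q$ of $0$, with $K\setminus Q\ne\emptyset$, and numbers $\epsilon_0,\rho_0>0$ with the following property. If $\|f(x)+sJx\|\le\epsilon_0$ on $K$ and $\rho\le\rho_0$, then iterates that start in $K\setminus Q$ never enter $Q$.

**Proof:** Choose $r>0$ so that the disc $\|x\|\le r$ lies in the interior of $K$ and Lemma 5 applies on it. Let $m_0>0$ be the minimum of $\Phi$ over $r/2\le\|x\|\le r$, and put

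$$Q=\{x:\|x\|<r/2,\ \Phi(x)<m_0\}.$$

On the compact set $Y=\{x:\|x\|\le r\}\setminus Q$ we have $\Phi\ge m_0$, and $\nabla\Phi^tX\ge\gamma$ for some $\gamma>0$.

Take $\epsilon_0\le1$. Setting $x=x_k$ in (3) shows that $\|d_k\|=O(\rho)$, uniformly in $f$ and $k$. Suppose that $x_k\notin Q$ and $x_{k+1}\in Q$. For small $\rho$ we then have $x_k\in Y$. Since $x_{k+1}$ is interior to $K$,

$$d_k=-\rho A(x_k)^{-1}f(x_k). \tag{14}$$

Hence, for a constant $c$ independent of $f$, $\epsilon_0$ and $\rho$,

$$\Phi(x_{k+1})\ge\Phi(x_k)+\rho(\gamma-c\epsilon_0-c\rho).$$

The right side is at least $m_0$ when $\epsilon_0$ and $\rho_0$ are small. This contradicts $x_{k+1}\in Q$. Q.E.D.

### 4.2 Fields with no obstruction

We now solve (13). The second family appears through a factorization on the complex null cone of $A$.

**LEMMA 7:** Suppose $n\ge3$ and (13) holds. Then at each point of $U$, either $W_A=0$ or there is a linear form $\sigma$ with

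$$T(u,u,u)=\sigma(u)A[u,u]\quad\forall u. \tag{15}$$

**Proof:** Fix $p\in U$ and independent vectors $u,v$. Use coordinates $(y_1,y_2)$ on the plane $\Pi=\{p+y_1u+y_2v\}$. Let

$$\Delta=\det A_\Pi,\qquad c=(C(u,v,u),\,C(u,v,v))^t.$$

On $\Pi$ we have $C=\tau_\Pi\wedge A_\Pi$, which reads $c=A_\Pi(-\tau_2,\tau_1)^t$ with $\tau_\Pi=(\tau_1,\tau_2)$. So (13) says that $\operatorname{div}(A_\Pi^{-1}c)=0$. In terms of the adjugate matrix,

$$\Delta\,\operatorname{div}(\operatorname{adj}(A_\Pi)c)=\nabla\Delta^t\operatorname{adj}(A_\Pi)c.$$

At $y=0$ both sides are polynomials in $(u,v)$. The identity therefore holds for all complex $u,v$, with all forms extended multilinearly.

Take complex vectors with $A[u,u]=A[u,v]=0$ at $p$. Then

$$\Delta=0,\qquad \operatorname{adj}(A_\Pi)=\operatorname{diag}(A[v,v],0),\qquad \partial_1\Delta=T(u,u,u)A[v,v].$$

The identity becomes

$$A[v,v]^2\,T(u,u,u)\,C(u,v,u)=0.$$

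Let $u\ne0$. Since $n\ge3$, the form $A[v,v]$ does not vanish identically on the hyperplane $A[u,v]=0$. So if $T(u,u,u)\ne0$, the linear form $C(u,\cdot,u)$ vanishes on this hyperplane and is proportional to $A[u,\cdot]$. It follows that for all vectors $w,w'$, the polynomial

$$u\mapsto T(u,u,u)\,\big(C(u,w,u)A[u,w']-C(u,w',u)A[u,w]\big)$$

vanishes on the cone $A[u,u]=0$.

The polynomial $A[u,u]$ is irreducible over the complex numbers because $n\ge3$. By the Nullstellensatz it divides one of the two factors. If it divides $T(u,u,u)$, we obtain (15). Otherwise it divides the second factor for all $w,w'$, and so

$$C(u,v,u)=0\quad\text{whenever }A[u,u]=A[u,v]=0. \tag{16}$$

It remains to show that (16) implies $W_A=0$. In the rest of the proof, orthogonality refers to $A(p)$. Let $v\ne0$ be real, and let $e,e'$ be real orthonormal vectors orthogonal to $v$. The real part of (16) with $u=e+ie'$ gives $C(e,v,e)=C(e',v,e')$. Since $C(v,v,v)=0$, the definition of $\tau_A$ shows that this common value is $-\tau_A(v)$.

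Thus $W_A(e,v,e)=0$ whenever $e$ is orthogonal to $v$. Because $W_A$ is antisymmetric in its first two arguments, the same holds for all $e$ and $v$. So $W_A$ is alternating. But the cyclic sums of $C$ and of $\tau_A\wedge A$ both vanish. Hence $3W_A=0$. Q.E.D.

Polarizing (15) gives

$$T(u,v,w)+T(v,w,u)+T(w,u,v)=\sigma(u)A[v,w]+\sigma(v)A[w,u]+\sigma(w)A[u,v]. \tag{17}$$

The trace of the right side over $v,w$ is $(n+2)\sigma(u)$. Thus the only candidate for $\sigma$ depends smoothly on the point, and the set of points at which (15) holds is closed in $U$.

**LEMMA 8:** If (13) holds and (15) holds throughout an open ball, then on that ball $A$ is a smooth positive multiple of a Killing field.

**Proof:** By the definition of $C$, the left side of (17) equals

$$3T(u,v,w)-C(u,v,w)-C(u,w,v).$$

Restrict (17) to a plane $\Pi$, where $C=\tau_\Pi\wedge A_\Pi$, and take the trace over $v,w$ with respect to $A_\Pi$. The result is

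$$3\,d\log\det A_\Pi-2\tau_\Pi=4\sigma|_\Pi.$$

By (13), $\sigma$ is closed on every plane, so it is closed. Write $\sigma=d\phi$ on the ball. Then $B=e^{-\phi}A$ satisfies $(\partial_uB)[u,u]=0$ by (15), and Lemma 1 applies. Q.E.D.

The alternative in Lemma 7 is pointwise. The next lemma shows that one of the two cases holds on all of $U$.

**LEMMA 9:** If (13) holds, then $A=\lambda B$ on $U$, where $\lambda$ is smooth and positive and $B$ is a Hessian field or a Killing field. If $n=2$, the first case always occurs.

**Proof:** Suppose first that $W_A\equiv0$, as is the case when $n=2$. Then $\tau_A$ restricts to $\tau_\Pi$ on every plane, so it is closed by (13). Write $\tau_A=d\phi$ on $U$. By (12), the form $C$ of the field $e^{-\phi}A$ vanishes, and $e^{-\phi}A$ is a Hessian field.

Now suppose $W_A(p_0)\ne0$. By Lemmas 7 and 8, near $p_0$ the field $A$ is a positive multiple of a Killing field $B$. Extend $B$ polynomially to $R^n$. Let $O$ be the interior of the set of points $x\in U$ at which $A(x)$ is a positive multiple of $B(x)$. We show that $O$ is closed in $U$. Since $U$ is connected and $p_0\in O$, this gives $O=U$, with $\lambda=\operatorname{tr}A/\operatorname{tr}B$.

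Let $p\in U$ lie in the closure of $O$. If $B(p)=0$, then (4) gives $B(x)[x-p,x-p]=0$ for all $x$, which is impossible for $x\in O\setminus\{p\}$. So $B(p)\ne0$, and by continuity $B(p)$ is a positive multiple of $A(p)$.

By (12),

$$W_A/\operatorname{tr}A=W_B/\operatorname{tr}B\quad\text{on }O.$$

Both sides are smooth near $p$, so they have the same Taylor series at $p$. The right side is rational and is nonzero at $p_0$. Its Taylor series at $p$ is therefore nonzero. Hence $W_A$, or one of its derivatives, is nonzero throughout a ball about $p$, and the points where $W_A\ne0$ are dense in this ball.

By Lemma 7 and closedness, (15) holds on the whole ball. By Lemma 8, $A$ is there a positive multiple of a Killing field $B'$. On a smaller ball inside $O$, Lemma 1 gives $B'=\gamma B$ with a constant $\gamma>0$. Both fields are polynomial, so this identity holds everywhere. Thus $p\in O$. Q.E.D.

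### 4.3 The classification

We can now prove the main result.

**THEOREM 3:** Let $A$ be a smooth, symmetric, positive definite field on an open convex set $U\subseteq R^n$. The following statements about the linearization algorithm are equivalent.

(a) For every compact convex $K\subset U$ and every f-monotone $f:K\to R^n$, there is $\rho_0>0$ such that, for all $0<\rho<\rho_0$ and all $x_0\in K$, every accumulation point of $\{x_k\}$ solves $VI(f,K)$.

(b) Statement (a) holds with the averages $\{S_k\}$ in place of $\{x_k\}$.

(c) $A=\lambda B$ on $U$, where $\lambda$ is smooth and positive and $B$ is a Hessian field or a Killing field.

If (c) fails, there are a two-dimensional square $K\subset U$, a strongly monotone affine function $f$ on $K$, and a starting point such that, for all sufficiently small $\rho$, the distance from the iterates to the unique solution stays above a fixed positive number.

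**Proof:** (c) implies (a). The assumptions of Section 3 hold on every compact convex $K\subset U$ with more than one point. Apply Theorem 1 or Theorem 2.

(a) implies (b). The distance from $x_k$ to the solution set tends to zero. This distance is a convex function, so the same is true for $S_k$.

(b) implies (c). Suppose (c) fails. Then $n\ge2$, since every field in one dimension is a Hessian field. By Lemma 9, $d\tau_\Pi\ne0$ at some point of some plane $\Pi$. Take this point as the origin of orthonormal coordinates on $\Pi$, and let $K\subset\Pi\cap U$ be a square centered there. For functions $f$ with values parallel to $\Pi$, step (3) is exactly the planar algorithm with the field $A_\Pi$.

Let $f(x)=-sJx+\epsilon x$, with $\epsilon>0$ so small that Lemma 6 applies. This function is strongly monotone, and the unique solution is $0$. Fix $x_0\in K\setminus Q$. For $\rho\le\rho_0$ the iterates never enter $Q$. This proves the last assertion of the theorem.

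To treat the averages, let $\chi$ be a smooth vector function with compact support in $Q$ and $\chi(0)\ne0$. Scale it so that its Lipschitz constant is at most $\epsilon/2$. Then $\tilde f=f+\chi$ is strongly monotone and Lipschitz. Its unique solution is not $0$, because $0$ is a relative interior point of $K$ and $\tilde f(0)\ne0$.

For $\rho\le\rho_0$, the functions $f$ and $\tilde f$ generate the same iterates from $x_0$, because they agree outside $Q$. An accumulation point of the averages cannot solve both problems. Hence (b) fails. Q.E.D.

In two cases the criterion also characterizes convergence of the whole sequence.

**Corollary 1:** Let $A$ be as in Theorem 3, and suppose that $n=2$ or that $A$ is diagonal. Then (a) and (b) hold if and only if $A$ is a smooth positive multiple of a Hessian field. In that case the iterates and their averages converge to a solution for all small $\rho$. For diagonal $A$, the condition is

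$$A(x)=\lambda(x)\operatorname{diag}(b_1(x_1),\dots,b_n(x_n)).$$

**Proof:** For $n=2$, the proof of Theorem 3 shows that (b) implies (13), and Lemma 9 gives the Hessian case.

A diagonal Killing field is constant, because the monomials in $\sum_{i,j}\partial_jB_{ii}\,u_ju_i^2$ are distinct. A diagonal Hessian field has $\partial_jB_{ii}=\partial_iB_{ji}=0$ for $j\ne i$, so $B_{ii}$ depends only on $x_i$. Convergence follows from Theorem 1. Q.E.D.

## 5 Convergence of the general iterative scheme

Let $\Psi:U\times U\to R^n$ be smooth. Assume that $\Psi(y,y)=0$ and that the Jacobian $\Psi_x(x,y)$ is symmetric and positive definite for all $x,y$. We consider the scheme of Dafermos [6] with $g(x,y)=\rho f(y)+\Psi(x,y)$:

$$[\rho f(x_k)+\Psi(x_{k+1},x_k)]^t(x-x_{k+1})\ge0\quad\forall x\in K. \tag{18}$$

It includes the linearization algorithms and the Bregman choice $\Psi(x,y)=\nabla h(x)-\nabla h(y)$. Only the first-order part of $\Psi$ turns out to matter.

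**THEOREM 4:** Theorem 3 holds for the scheme (18), with $A(y)=\Psi_x(y,y)$. For small $\rho$, the iterates converge in the Hessian case, and $\|x_{k+1}-x_k\|=O(k^{-1/2})$ in the Killing case.

**Proof:** Write $\Psi(x,y)=\hat A(x,y)(x-y)$, where

$$\hat A(x,y)=\int_0^1\Psi_x(y+t(x-y),y)\,dt.$$

This matrix is smooth, symmetric and uniformly positive definite on $K\times K$, and $\hat A(y,y)=A(y)$. Thus (18) is (3) with $\hat A(x_{k+1},x_k)$ in place of $A(x_k)$. In particular, $\|d_k\|=O(\rho)$.

*Necessity.* Equation (14) holds up to an error $O(\rho^2)$. The proofs of Lemma 6 and of the negative part of Theorem 3 are unaffected.

For sufficiency, let $A=\lambda B$ and redefine

$$B_k=\hat A(x_{k+1},x_k)/\lambda(x_k)=B(x_k)+R(x_k,d_k).$$

Here $R(y,d)$ is smooth for $y$ near $K$ and small $d$, and $R(y,0)=0$. Decrease $\mu$ so that $\hat A(x,y)/\lambda(y)\succeq\mu I$ on $K\times K$. Then (5) and (6) hold. Below, $c$ denotes constants independent of $k$ and of small $\rho$.

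*Hessian case.* We have $\|B(x_k+td_k)-B_k\|\le(tM+c)\|d_k\|$. So (7) holds with $M+2c$ in place of $M$ in the definition of $\theta$. The rest of Lemma 2 and Theorem 1 is unchanged.

*Killing case.* Inequality (11) still holds, and we use its notation. Since $\lambda$ is Lipschitz on $K$, we have $|\rho_{k+1}-\rho_k|\le c\rho^2\|v\|$. Since $R(y,0)=0$,

$$\|R(x_{k+1},d_{k+1})-R(x_k,d_k)\|\le c\|d_{k+1}-d_k\|+c\|d_k\|^2\le c\rho\|\delta\|+c\rho^2\|v\|^2.$$

By (6), $\|v\|\le\max_K\|f\|/\mu$. Using (4) for the term $B(x_k)-B(x_{k+1})$ of $\Gamma$, we obtain

$$\Gamma[v,v]+2\Gamma[v,\delta]\le c\rho\|v\|^2\|\delta\|+c\rho^2\|v\|^4+c\rho\|\delta\|^2.$$

For small $\rho$ the last term is at most $\frac\mu2\|\delta\|^2$. Maximizing over $\|\delta\|$ in (11) then gives

$$E_{k+1}\le E_k-\Big(\frac{2a}{\rho_k}-\frac4\mu\Big)\|z\|^2+c\rho^2\|v\|^4.$$

For $\bar\rho\le a\mu/4$ this implies (10), with a constant $b$ independent of $\rho$. Lemma 4 applies once $\rho$ is small enough. Q.E.D.

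## 6 Applications in transportation networks

Let $F$ be the vector of path flows in a network with fixed demands, and let $Z$ be the link-path incidence matrix. The feasible path flows form a polytope. If the link cost function is f-monotone, then so is the path cost function [10, Section 6].

**Examples:**

1. *Scalings that converge.* Take Lipschitz functions $\alpha_p>0$ for the paths and $\beta_i\ge0$ for the links, and let

$$A(F)=\operatorname{diag}(\alpha_p(F_p))+Z^t\operatorname{diag}\big(\beta_i((ZF)_i)\big)Z.$$

This is the Hessian of a sum of functions of single path flows and single link flows. By Theorem 1, for small $\rho$ the path flows converge to an equilibrium for any f-monotone link costs. The costs may be asymmetric, some links may be uncongested, and the equilibrium need not be unique. The matrix can be updated at every step.

2. *Classical scalings that fail.* Theorem 3 concerns a field chosen independently of $f$. Two classical algorithms build it from $f$. The linearized Jacobi method [12] uses the diagonal of $\nabla f$. The symmetrized Newton or contracting ellipsoid method [9], [12] uses a multiple of $\nabla f+\nabla f^t$. On $K=[-\frac12,\frac12]^2$, consider

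$$f(x)=\Big(x_2+\epsilon(x_1+x_1^2x_2),\ \ -x_1+\epsilon\big(x_2-\tfrac13x_1^3\big)\Big)^t. \tag{19}$$

This is the equilibrium problem of a network with two origin-destination pairs, each with unit demand and two parallel links. For pair $i$, one link carries flow $\frac12+x_i$ at cost $1+f_i(x)$, and the other has constant cost $1$.

**Proposition 1:** For small $\epsilon>0$, the function (19) is strongly monotone on $K$, with unique solution $0$. For either of these two methods and all sufficiently small $\rho$, the norm condition

$$\|I-\rho A(x)^{-1/2}\nabla f(x)A(x)^{-1/2}\|<1$$

holds at every $x\in K$. Nevertheless, the iterates from some starting point stay bounded away from the solution.

**Proof:** Both the diagonal and the symmetric part of $\nabla f$ equal $\epsilon A_0$, where

$$A_0(x)=\operatorname{diag}(1+2x_1x_2,\,1)\succeq\tfrac12I\quad\text{on }K.$$

So $f$ is strongly monotone, and $f(0)=0$. The matrix $N=A^{-1/2}\nabla fA^{-1/2}$ is bounded on $K$, and its symmetric part is $\gamma I$ for a constant $\gamma>0$. Thus

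$$\|I-\rho N\|^2\le1-2\gamma\rho+\rho^2\|N\|^2<1$$

for small $\rho$.

After rescaling $\rho$, both methods are the linearization algorithm with the field $A_0$. For this field, $\tau_1=0$ and $\tau_2=2x_1/(1+2x_1x_2)$, so $\kappa=2$ and $s=1$. Since $f(x)+Jx=O(\epsilon)$ on $K$, Lemma 6 applies for small $\epsilon$. Q.E.D.

As in the proof of Theorem 3, we can move the solution by a small smooth change of $f$ inside $Q$. This changes neither $f$ nor its Jacobian along the iterates. Hence, for each small $\rho$, the averages fail to converge to the solution for at least one of two fixed strongly monotone problems. In particular, the pointwise norm condition studied in [10, Section 2] does not imply global convergence of the iterates or of their averages.

## 7 Conclusions and open questions

We have determined the smooth, symmetric, positive definite scalings for which the conclusion of [10, Theorem 4] holds, for small steps, on all f-monotone problems over compact convex sets. Up to a positive scalar factor they are the Hessian fields and the Killing fields. For schemes of the form (18), this answers the question of Magnanti and Perakis in the sense of Theorem 3(b). For the linearized Jacobi and contracting ellipsoid methods, the answer is negative even under strong monotonicity.

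The following questions remain open.

1. For Killing fields in dimension three or more, we have shown that the iterates approach the solution set. Must they converge when the solution is not unique?
2. Our counterexamples use two-dimensional feasible sets. Does the same classification hold when one full-dimensional set $K\subset R^n$, $n\ge3$, is fixed in advance?
3. Which rules for building $A$ or $\Psi$ from $f$, such as those used in relaxation schemes, give global convergence under f-monotonicity?
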